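# Less Coverage, More Order: When Does Bayesian Data Fusion Have Diminishing Returns?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginalism selects data sources by comparing marginal gain with marginal cost. It relies on the Law of Diminishing Returns, which data fusion is known to violate. We ask which sources cause the violations. We answer this for the Bayesian model ACCU, with independent sources of known accuracy and $n$ equally likely false values.

On two-valued items, recall has diminishing returns whenever each source covers at most half of the items, whatever the accuracies. One half is the exact threshold. For every $n$, the expected rank of the true value has the exact threshold $n/(n+1)$. In contrast, for $n\ge2$ no bound on coverage gives recall diminishing returns.

For expected rank, and for recall on two-valued items, low coverage also justifies Marginalism. With linear gain, no budget, and coverages at most $V<n/(n+1)$, every selection that no single addition or deletion improves minimizes loss plus cost to within a factor $1/(1-V(n+1)/n)$. Yet maximizing recall under a budget is NP-hard, even for two-valued items, equal costs and arbitrarily low coverage.

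## 1. INTRODUCTION

### 1.1 Motivation

Dong, Saha and Srivastava [5] proposed that an integrator keep buying sources while the next one pays for itself. They also identified the main obstacle: a source can become more valuable after other sources have been bought. Gain curves then have several marginal points, and these depend on the order of the sources. For this reason, [5] turns to randomized search.

Most of their analysis concerns sources that provide every data item, and partial coverage enters later as a complication. The next example suggests that it can be a simplification.

**EXAMPLE 1.1.** *Consider a yes/no attribute and independent sources of accuracy .6. With full coverage, fusing one, two and three sources gives recall .6, .6 and .648. The marginal gains are .6, 0 and .048, so the third source is worth more than the second.*

*Now let each source provide each item with probability 1/2. The recalls become .3, .45 and .531, and the marginal gains .3, .15 and .081 decrease.* □

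One might expect this effect to vanish once nearly all items are covered. One might also expect it to fail when accuracies differ, because several weak sources must act together to overturn a strong one. We show that neither happens. We thus ask: *exactly which sources are compatible with diminishing returns, and how good is Marginalism on them?*

### 1.2 Our contributions

We work with ACCU, independent sources and $n$ equally likely false values. Let $R(S)$ be the probability that source $S$ provides the true value, and $Q(S)$ the probability that it provides a given false value. Define the *footprint* of $S$ as

$$\eta(S)=\left(\sqrt{R(S)}+\sqrt{Q(S)}\right)^2,$$

and call $S$ *thin* if $\eta(S)\le1$.

First, we show that on thin sources the expected rank of the true value has diminishing returns, and so does recall when $n=1$. The condition is exact for each source: any source that is not thin causes a violation in the company of suitable thin ones. This gives the coverage threshold $n/(n+1)$ (Section 3).

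Second, we show that for $n\ge2$ recall violates the law at every coverage (Section 4).

Third, we show that selection under the constant cost model is NP-hard for $n=1$, even on thin sources. For ACCU and its refinement POPACCU, this answers the question left open in Section 6 of [5] (Section 5.1).

Finally, suppose footprints are at most $\eta<1$, the gain is linear in one of the two measures of Section 3, and there is no budget. We show that every local optimum minimizes loss plus cost to within a factor $1/(1-\eta)$, and that this factor is tight (Section 5.2).

Thinness is a mild condition, as it holds whenever $R(S)\le1/4$. In the *Book* data of [5], only 14 of the 894 sources have recall of at least $1/4$. Real sources need not be independent, however. Our results concern the model, and we report no experiments.

## 2. PROBLEM DEFINITION

### 2.1 Data fusion

A data item has one true value and $n\ge1$ false values. A source $S$ has coverage $V(S)\in(0,1]$ and accuracy $A(S)\in(\frac1{n+1},1)$. The lower bound on accuracy says that $S$ is "good" in the sense of [5]. Independently of the other sources, $S$ provides

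- the true value with probability $R(S)=V(S)A(S)$;
- each false value with probability $Q(S)=V(S)(1-A(S))/n$;
- nothing with probability $1-V(S)$.

ACCU [4] gives $S$ the score

$$\alpha(S)=\ln\frac{nA(S)}{1-A(S)}=\ln\frac{R(S)}{Q(S)}>0 .$$

Every positive score corresponds to exactly one admissible accuracy. The *confidence* of a value is the total score of its providers. ACCU returns a value of highest confidence, breaking ties uniformly at random, and returns nothing if no value is provided.

For $n=1$, POPACCU [5] makes the same decisions as ACCU, because the two values receive the same popularity score.

We use two quality measures for a set $X$ of sources.

- The *recall* $R(X)$ is the probability that ACCU returns the true value. The *miss rate* is $1-R(X)$.
- The *rank loss* $M(X)$ is the expected number of false values that precede the true value when all $n+1$ values are sorted by decreasing confidence, with random tie-breaking.

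The rank loss counts the wrong candidates examined by someone who verifies values in that order. For $n=1$ it is the error probability when uncovered items are decided by a coin.

### 2.2 Source selection

Let $\mathcal S$ be a finite pool of sources, and let the *loss* $L$ be the miss rate or the rank loss. We write $X+S$ and $X-S$ for adding and deleting a source.

**DEFINITION 2.1 (DIMINISHING RETURNS).** *$L$ obeys the law on $\mathcal S$ if, for all $X\subseteq Y\subseteq\mathcal S$ and $S\in\mathcal S\setminus Y$,*

$$L(X)-L(X+S)\ \ge\ L(Y)-L(Y+S).$$

*Equivalently, $-L$ is submodular.* □

Each source has a cost $C(S)\ge0$, and costs add. A *linear gain* has the form $\gamma(L(\emptyset)-L(X))$ with $\gamma>0$. Maximizing the profit, which is gain minus cost, is then the same as minimizing

$$W(X)=\gamma L(X)+C(X).$$

As in [5], MARGINALISM maximizes profit, possibly under a budget. MAXGLIMITC maximizes gain under a budget, and MINCLIMITG minimizes cost subject to a required gain.

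The marginal points of [5] refer to a fixed ordering of the sources. We use a stronger notion that needs no ordering.

**DEFINITION 2.2 (MARGINAL SET).** *$X$ is a marginal set if no addition or deletion of a single source decreases $W$.* □

## 3. PROPERTIES OF THIN SOURCES

This section first writes the loss as an average of products. It then shows that thinness is sufficient for the law and cannot be weakened.

### 3.1 A product formula

For real $t$, define

$$\varphi_S(t)=1-R(S)-Q(S)+2\sqrt{R(S)Q(S)}\,\cos(\alpha(S)t).$$

Note that $1-\eta(S)\le\varphi_S(t)\le1$. The next lemma adapts the Fourier treatment of symmetric channels that is standard in coding theory [12, Ch. 4].

**LEMMA 3.1.** *Let $T$ have the Cauchy density $2/(\pi(1+4t^2))$. For every set $X$ of sources,*

$$M(X)=\frac n2\,\mathbb E\prod_{S\in X}\varphi_S(T).\tag{1}$$

*If $n=1$, then also*

$$1-R(X)=M(X)+\frac12\prod_{S\in X}(1-V(S)).\tag{2}$$

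**PROOF.** Fix a false value $v$. Let $\xi_S$ be $+1$ if $S$ provides the true value, $-1$ if it provides $v$, and $0$ otherwise. The confidence of the true value minus that of $v$ is $D=\sum_S\xi_S\alpha(S)$. By symmetry among the false values,

$$M(X)/n=\Pr(D<0)+\tfrac12\Pr(D=0).$$

Put $\nu_S(\pm1)=\sqrt{R(S)Q(S)}$, $\nu_S(0)=1-R(S)-Q(S)$ and $\nu(\xi)=\prod_S\nu_S(\xi_S)$. Then $\Pr(\xi)=\nu(\xi)e^{D/2}$ and $\nu(-\xi)=\nu(\xi)$. Hence

$$M(X)/n=\tfrac12\sum_\xi\nu(\xi)e^{-|D|/2}.$$

Substitute $e^{-|D|/2}=\mathbb E\,e^{iDT}$. The sum over $\xi$ factors into $\prod_S\varphi_S(T)$, which proves (1).

For $n=1$, the two losses differ only on uncovered items. These count $1$ in the miss rate and $1/2$ in the rank loss, which proves (2). □

### 3.2 Thin sources obey the law

**THEOREM 3.2.** *Let $L$ be the rank loss, or let $n=1$ and $L$ be the miss rate. There are a finite positive measure $\mu$ and functions $\varphi_S$ such that*

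$$L(X)=\int\prod_{S\in X}\varphi_S\,d\mu,\qquad 1-\eta(S)\le\varphi_S\le1.\tag{3}$$

*Consequently, on every pool of thin sources, $L$ is nonincreasing and obeys the law.* □

**PROOF.** For the rank loss, (3) is (1). For the miss rate, use (2): add to $\mu$ one extra point of mass $1/2$, at which $\varphi_S$ equals $1-V(S)$. This value is in the required range, because $n=1$ gives $V(S)=R(S)+Q(S)\le\eta(S)$.

For $S\notin X$, (3) gives

$$L(X)-L(X+S)=\int(1-\varphi_S)\prod_{S'\in X}\varphi_{S'}\,d\mu .$$

If the sources are thin, all factors lie in $[0,1]$. The integral is therefore nonnegative, and it does not increase as $X$ grows. □

For thin sources, (3) is the uncovered mass in a covering problem where $S$ covers the point $t$ with probability $1-\varphi_S(t)$. Resolving conflicts thus behaves like covering, with frequencies in place of data items.

### 3.3 No other source is safe

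**THEOREM 3.3.** *Let $L$ be as in Theorem 3.2, let $\eta(S_0)>1$, and let $0<V_0<1/2$. Then $L$ violates the law on some pool consisting of $S_0$ and thin sources of coverage $V_0$.* □

**PROOF.** We use many thin sources to isolate the frequencies at which $\varphi_{S_0}$ is extreme, and two more to emphasize those at which it is negative.

Write $\varphi_{S_0}(t)=c_0+c_1\cos(\alpha(S_0)t)$. The hypothesis says that $c_1>c_0\ge0$. Choose an odd integer $\ell$ so large that $u=\alpha(S_0)/\ell$ satisfies

$$c_0\cosh(u/2)<c_1.\tag{4}$$

Let $P$ and $P'$ have score $u$, and let $B$ have score $2u$, all with coverage $V_0$. Their footprints are at most $2(R+Q)\le2V_0<1$. Let $X$ consist of $S_0$ and $N$ independent sources with the parameters of $B$. The law for $M$ requires

$$D_N:=M(X)-M(X+P)-M(X+P')+M(X+P+P')\ge0 .$$

By (1), $D_N=\frac n2\,\mathbb E[\varphi_{S_0}\varphi_B^N(1-\varphi_P)^2]$.

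All these factors depend only on $\theta=uT\bmod2\pi$. Since $\mathbb E\,e^{ij\theta}=e^{-|j|u/2}$ for integers $j$, the density of $\theta$ is the Poisson kernel

$$\frac1{2\pi}\cdot\frac{\sinh(u/2)}{\cosh(u/2)-\cos\theta}.$$

Moreover, $1-\varphi_P=2\sqrt{R(P)Q(P)}\,(\cosh(u/2)-\cos\theta)$. So for some $\kappa>0$ independent of $N$,

$$D_N=\kappa\int_0^{2\pi}(c_0+c_1\cos\ell\theta)\,(\cosh(u/2)-\cos\theta)\,b(\theta)^N\,d\theta,$$

where $b(\theta)=1-R(B)-Q(B)+2\sqrt{R(B)Q(B)}\cos2\theta$.

The function $b$ is positive, has period $\pi$, and is maximal exactly at the multiples of $\pi$. As $N\to\infty$, the probability measure on the circle with density proportional to $b^N$ therefore converges weakly to equal masses at $0$ and $\pi$. Since $\ell$ is odd,

$$\frac{D_N}{\kappa\int b^N}\ \longrightarrow\ \frac{(c_0+c_1)(\cosh\frac u2-1)+(c_0-c_1)(\cosh\frac u2+1)}2=c_0\cosh\frac u2-c_1 .$$

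By (4), $D_N<0$ for large $N$.

For the miss rate with $n=1$, (2) adds at most $(1-V_0)^N$ to $D_N$. Here $b=1-V_0+2\sqrt{R(B)Q(B)}\cos2\theta$ exceeds $1-V_0$ by a fixed amount on an interval. The added term is thus $o(\int b^N)$, and the violation remains. □

**COROLLARY 3.4.** *Let $V_0\in(0,1]$. The rank loss obeys the law on all pools with coverages at most $V_0$ if and only if $V_0\le n/(n+1)$. For $n=1$, the miss rate does so if and only if $V_0\le1/2$.* □

**PROOF.** By the Cauchy–Schwarz inequality,

$$\eta(S)=V(S)\left(\sqrt{A(S)}+\sqrt{(1-A(S))/n}\right)^2\le V(S)\,\frac{n+1}n .\tag{5}$$

The bound is approached as $A(S)\downarrow n/(n+1)$. Apply Theorems 3.2 and 3.3. □

**EXAMPLE 3.5.** *Since $Q(S)<R(S)$, we have $\eta(S)<4R(S)$, so every source of recall at most $1/4$ is thin. A full-coverage source is thin exactly when $A(S)\le(\frac{n-1}{n+1})^2$. For $n=1$ this never holds, while for $n=100$ it holds for all accuracies up to .96.* □

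## 4. RECALL ON LARGER DOMAINS

We next show that the statement about recall does not extend beyond $n=1$. We need an expansion for weak sources, which we use again in Section 5.

Let $K=n+1$, and give each source a weight $u_S>0$. Build a random vector $(Z_1,\dots,Z_K)$, starting from zero, as follows. Independently, each $S\in X$ adds $u_S$ to a uniformly random coordinate with probability $V(S)$, and otherwise does nothing. Let $\bar Z$ be the average coordinate, and define

$$H(X)=\mathbb E\left[\max_vZ_v-\bar Z\right].$$

**LEMMA 4.1.** *Suppose $\alpha(S)=\lambda u_S$ for all $S\in X$, the weights sum to at most $U$, and $\lambda U\le1$. Then, with an absolute implied constant,*

$$R(X)=\frac1K\Big(1-\prod_{S\in X}(1-V(S))\Big)+\frac\lambda KH(X)+O(\lambda^2U^2).$$

**PROOF.** Let $P_v(\psi)$ be the probability of the observation $\psi$ when $v$ is true. Let $P_0(\psi)$ be its probability when the sources keep their coverages but provide uniformly random values. For a given $\psi$, let $Z_v$ be the total weight of the providers of $v$. Then

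$$\frac{P_v(\psi)}{P_0(\psi)}=e^{\lambda Z_v}\prod_{S\text{ provides a value}}\frac K{e^{\lambda u_S}+n}=1+\lambda(Z_v-\bar Z)+O(\lambda^2U^2),$$

where we used $\ln((e^y+n)/K)=y/K+O(y^2)$.

ACCU returns a maximizer of $P_v(\psi)$, and its recall does not depend on which value is true. Hence $R(X)=\frac1K\sum_\psi\max_vP_v(\psi)$, summed over the nonempty observations. Substituting the expansion proves the lemma. □

**THEOREM 4.2.** *For every $n\ge2$ and $V\in(0,1]$, the miss rate violates the law on some pool in which all sources have coverage $V$.* □

**PROOF.** Let $P$ be a source of weight 1. Consider any set $X$ of other sources with integer weights, and let $\tau_X$ be the number of maximal coordinates of its vector $Z$. Source $P$ raises the maximum by 1 if it hits a maximal coordinate, and otherwise leaves it unchanged. Thus

$$H(X+P)-H(X)=\frac VK\,\mathbb E[\tau_X-1].$$

Take $X$ with weights $1,2,4,\dots,2^N$. Its subsets have distinct sums, so the maximum is tied only when nothing is provided. Hence $\mathbb E[\tau_X-1]=n(1-V)^{N+1}$.

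Let $S'$ be a second source of weight $2^N$. In $X+S'$, the maximum is tied if the two heaviest sources hit different coordinates and no other source hits either of them. Hence

$$\mathbb E[\tau_{X+S'}-1]\ge V^2\,\frac nK\left(1-\frac{2V}K\right)^N .$$

As $K\ge3$, we have $1-2V/K>1-V$. We can therefore fix $N$ so that

$$\Delta:=[H(X+S'+P)-H(X+S')]-[H(X+P)-H(X)]>0 .$$

It remains to suppress the first term in Lemma 4.1. Add to $X$ another $J$ sources of coverage $V$, with total weight at most $\min(1,\Delta/8)$. Each of the four values of $H$ changes by at most $\Delta/8$. The corresponding combination of four recalls is then at least

$$\frac{\lambda\Delta}{2K}-O(\lambda^2U^2)-(1-V)^J,$$

where $U$ does not depend on $J$. Choose $\lambda$ small and then $J$ large to make this positive. Then $P$ adds more recall after $S'$ than before it. □

## 5. SOURCE SELECTION

### 5.1 Complexity results

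Consider a nondecreasing submodular function that vanishes on $\emptyset$ and is given by a value oracle. The greedy algorithm maximizes it to within a factor $1-1/e$ under a cardinality constraint [9]. Greedy with partial enumeration does the same under a knapsack constraint [13]. By Theorem 3.2, both guarantees apply to MAXGLIMITC on thin sources, for a gain linear in either loss of that theorem.

With full coverage and constant cost, it is optimal to take the most accurate sources [5]. We show that partial coverage makes exact selection hard, even though it restores diminishing returns.

**THEOREM 5.1.** *Let $n=1$ and fix $V_0>0$. Given sources with rational accuracies and rational coverages at most $V_0$, an integer $k$ and a rational $r$, it is NP-hard to decide whether some set of at most $k$ sources has recall at least $r$. This holds on instances where the recall of every set can be computed exactly in polynomial time.*

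*Hence MAXGLIMITC, MINCLIMITG and budgeted MARGINALISM are NP-hard for ACCU and POPACCU, under the constant cost model with a gain linear in recall.* □

**PROOF.** We reduce from the NP-complete problem of deciding whether a simple graph has a cut with at least $q$ edges [7]. At low coverage, recall expands into contributions of single sources, pairs, triples and so on. We cancel the single sources, make the pairs enforce a valid cut, and make the triples count its edges.

*I. Weights.* Let the graph have vertices $1,\dots,N$ and a nonempty edge set $E$, with $q\le|E|$. Put $k=N+|E|$, $\Lambda=2k^2$ and $s_i=2Ni^2+i\le3N^3$. For $i<j$, the difference $s_j-s_i$ determines $j-i$ (modulo $2N$) and then $j+i$, so these differences are distinct.

Give vertex $i$ the *base* $\Lambda(7N^3+s_i)$, and give edge $\{i,j\}$ with $i<j$ the base $\Lambda(s_j-s_i)$. The $k$ bases are distinct multiples of $\Lambda$. Two vertex bases sum to more than any base, and two edge bases sum to less than any vertex base. We obtain the following property.

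(∗) If one of three distinct bases is the sum of the other two, then either all three belong to edges, or they belong to an edge and its two endpoints.

For each edge, create one source whose weight is its base. For each vertex, create two sources whose weights are its base plus an offset $\sigma\in\{0,1\}$. Edge sources have offset 0. A *transversal* contains one source for each base, and so encodes a cut $(\sigma_1,\dots,\sigma_N)$.

For a set $I$ of sources, let $h(I)=\mathbb E\,|\sum_{S\in I}\pm u_S|$, with independent uniform signs. Let $H_j(X)$ be the sum of $h(I)$ over the $j$-element subsets $I$ of $X$. On one or two sources, $h$ is the largest weight. On three weights $y_1\le y_2\le y_3$,

$$h=y_3+\tfrac12\max(0,\,y_1+y_2-y_3).\tag{6}$$

Until the last step, $X$ has exactly $k$ sources. We call a set function *additive* if it is a sum of terms for the individual sources.

*II. Pairs.* Sort the bases as $B_1<\dots<B_k$. Let $j(S)$ be the index of the base of $S$, and let $m_j$ count the sources in $X$ with $j(S)\le j$. If offsets are ignored, $H_2(X)$ equals

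$$\binom k2B_k-\sum_{j<k}(B_{j+1}-B_j)\binom{m_j}2 .$$

The offsets add at most $\binom k2$. On a transversal they add exactly $\sum_{S\in X}(j(S)-1)\sigma(S)$. Define the additive function

$$b_2(X)=\sum_{j<k}(B_{j+1}-B_j)(j-\tfrac12)\,m_j-\sum_{S\in X}(j(S)-1)\sigma(S).$$

Completing squares shows that, for a constant $c_2$, the function $F_2=H_2+b_2$ satisfies

$$F_2(X)=c_2-\tfrac12\sum_{j<k}(B_{j+1}-B_j)(m_j-j)^2+\vartheta(X).$$

Here $\vartheta\le\binom k2$, and $\vartheta=0$ on transversals. Any other set has $m_j\ne j$ for some $j<k$, and $B_{j+1}-B_j\ge2k^2$. So $F_2=c_2$ on transversals, and $F_2\le c_2-1$ elsewhere.

*III. Triples.* Consider three sources of a transversal. The offsets do not change their order, and they change $y_1+y_2-y_3$ by at most $2<\Lambda$. So (6) is affine in the offsets unless the three bases satisfy $y_1+y_2=y_3$.

By (∗), such an exceptional triple is either constant or consists of an edge $\{i,j\}$, $i<j$, and its endpoints. In the latter case, the last term of (6) is

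$$\tfrac12\max(0,\sigma_i-\sigma_j)=\tfrac14(\sigma_i-\sigma_j)+\tfrac14|\sigma_i-\sigma_j| .$$

Let the additive function $b_3$ cancel all terms that are linear in the offsets. On transversals, $F_3=H_3+b_3$ then equals $c_3+\mathrm{cut}(\sigma)/4$ for a constant $c_3$.

All weights, coefficients and constants so far are polynomially bounded and computable in polynomial time.

*IV. Accuracies and coverages.* Let $x>0$ be a small rational, and put $\varepsilon=x^4$. Define the additive function $b=-xH_1+x^2b_2+x^3b_3$, and specify each source by

$$\frac{A(S)}{1-A(S)}=(1+\varepsilon)^{u_S},\qquad 1-V(S)=\frac{1-\varepsilon\,b(\{S\})/2}{1+x}.$$

Below, implied constants are polynomial in $N$, and $1/x$ is an integer given by a sufficiently large polynomial in $N$. In particular, $V(S)=x/(1+x)+O(\varepsilon)$ lies in $(0,\min(V_0,1/2)]$.

Apply Lemma 4.1 with $K=2$ and $\lambda=\ln(1+\varepsilon)=\varepsilon+O(\varepsilon^2)$. Its first term is

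$$c+\frac{\varepsilon\,b(X)}{4(1+x)^k}+O(\varepsilon^2),\qquad\text{where } c=\frac{1-(1+x)^{-k}}2 .$$

For its second term, conditioning on the set of providers gives

$$H(X)=\tfrac12\,\mathbb E|Z_1-Z_2|=\frac1{2(1+x)^k}\sum_{j\ge1}x^jH_j(X)+O(\varepsilon).$$

Since $H_j\le k^jU$, the terms with $j\ge4$ sum to $O(x^4)$. The terms in $H_1$ cancel, leaving

$$R(X)=c+\frac{\varepsilon}{4(1+x)^k}\left[x^2F_2(X)+x^3F_3(X)+O(x^4)\right].\tag{7}$$

*V. Conclusion.* Define $r$ by replacing the bracket in (7) with $x^2c_2+x^3\left(c_3+(q-\frac12)/4\right)$. By II and III, a set of $k$ sources reaches recall $r$ exactly when it is a transversal whose cut has at least $q$ edges. Smaller sets do not help, because recall is nondecreasing by Theorem 3.2.

All numbers have polynomial length. The scores are polynomially bounded integer multiples of $\lambda$. Dynamic programming over the difference of the two confidences, as in [5], therefore computes recall exactly in polynomial time.

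With unit costs, this proves the claims for MAXGLIMITC and MINCLIMITG. By (7), the best recall of $k$ sources differs from $r$ by at least an inverse polynomial $g$. With budget $k$ and $\gamma>k/g$, a solution of MARGINALISM thus reaches recall $r$ exactly when the cut exists. □

### 5.2 Solving MARGINALISM

Diminishing returns alone do not make local optima good. In an ordinary covering problem, one overpriced set that covers everything can be locally optimal although many cheap small sets cover the same elements. Small footprints rule this out.

**THEOREM 5.2.** *Let $L$ be the rank loss, or let $n=1$ and $L$ be the miss rate. Suppose all footprints are at most $\eta\in(0,1)$ and the gain is linear. For arbitrary costs, every marginal set $X$ and every $Y\subseteq\mathcal S$ satisfy*

$$W(X)\le\frac{W(Y)}{1-\eta},\qquad \mathrm{profit}(X)\ge\mathrm{profit}(Y)-\eta\,\gamma L(\emptyset).$$

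*The factor $1/(1-\eta)$ cannot be improved.* □

**PROOF.** Use (3), and let $d\rho=\gamma\prod_{S\in X}\varphi_S\,d\mu$. Since $X$ is marginal,

$$\int(1-\varphi_S)\,d\rho\le C(S)\quad(S\notin X),\qquad\int\Big(\frac1{\varphi_S}-1\Big)d\rho\ge C(S)\quad(S\in X).\tag{8}$$

Let $\beta=\frac1\eta\ln\frac1{1-\eta}$, so that $(1-\eta)\beta\le1\le\beta$. For $z\in[1-\eta,1]$,

$$(1-\eta)\beta\Big(\frac1z-1\Big)\le-\ln z\le\beta(1-z).\tag{9}$$

Indeed, equality holds at both endpoints, and $-\ln z$ is concave in $1/z$ and convex in $z$.

Using $y\ge1+\ln y$, then (9), then (8), we get

$$\begin{aligned}\gamma L(Y)&=\int\frac{\prod_{S\in Y\setminus X}\varphi_S}{\prod_{S\in X\setminus Y}\varphi_S}\,d\rho\\&\ge\gamma L(X)+\sum_{S\in Y\setminus X}\int\ln\varphi_S\,d\rho-\sum_{S\in X\setminus Y}\int\ln\varphi_S\,d\rho\\&\ge\gamma L(X)-\beta\,C(Y\setminus X)+(1-\eta)\beta\,C(X\setminus Y).\end{aligned}$$

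It follows that

$$\begin{aligned}(1-\eta)\beta\,W(X)&\le\gamma L(X)+(1-\eta)\beta\,C(X\setminus Y)+C(X\cap Y)\\&\le\gamma L(Y)+\beta\,C(Y\setminus X)+C(X\cap Y)\ \le\ \beta\,W(Y).\end{aligned}\tag{10}$$

This is the first inequality.

For the second, marginality and diminishing returns give

$$C(X)\le\sum_{S\in X}\gamma\,(L(X-S)-L(X))\le\gamma\,(L(\emptyset)-L(X)).$$

So $W(X)\le\gamma L(\emptyset)$. The difference in profit is $W(X)-W(Y)\le\eta W(X)\le\eta\gamma L(\emptyset)$.

For tightness, take $2N$ sources of coverage $V<\eta$, and first consider the limit of accuracy 1. There $L(X)=L(\emptyset)(1-V)^{|X|}$. Choose $\gamma$ so that $\gamma L=1$ on sets of size $N$. Give $N$ sources cost $c'$ and the other $N$ cost $c''$, where

$$V<c''<c'<V/(1-V).$$

The expensive group is a marginal set, since an addition lowers $\gamma L$ by $V$ and a deletion raises it by $V/(1-V)$. Its value of $W$ is $(1+Nc')/(1+Nc'')$ times that of the cheap group. This ratio can be made arbitrarily close to $1/(1-\eta)$.

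All the inequalities used are strict, so they persist for accuracies slightly below 1. For such accuracies the footprints are below $\eta$. □

By (5), coverages at most $V<n/(n+1)$ allow $\eta=V(n+1)/n$, which gives the factor stated in the abstract. The proof also yields an algorithm that needs no randomization or restarts.

**COROLLARY 5.3.** *Assume the hypotheses of Theorem 5.2, and let $N=|\mathcal S|$ and $0<\delta<1-\eta$. Starting from $\emptyset$, repeatedly make any single addition or deletion that decreases $W$ by more than a fraction $\delta/N$. The process stops after at most $\frac{N^2}\delta\ln\frac1{1-\eta}$ moves, each found with at most $N$ evaluations of $L$. Its output $X$ satisfies $W(X)\le\min_YW(Y)/(1-\eta-\delta)$.* □

**PROOF.** By (3), $W$ is always at least $(1-\eta)^NW(\emptyset)$, which bounds the number of moves. At termination, each inequality in (8) holds up to $\delta W(X)/N$. This adds at most $\beta\delta W(X)$ to the right side of (10). □

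**EXAMPLE 5.4.** *If every source has recall at most .02, we may take $\eta=.08$. For the losses of Theorem 5.2, every marginal set is then within 8.7% of the minimum of loss plus cost, whatever the prices and the number of sources.* □

## 6. EXTENSION FOR POPULAR ITEMS

Some items are covered by many more sources than others. To model this, divide the items into finitely many classes. Each source keeps one accuracy but has its own coverage in each class, and the sources are independent within each class.

The scores of ACCU do not depend on coverage, so the overall loss is a weighted average of the losses of the classes. It again has the form (3), on the disjoint union of their measure spaces. Theorems 3.2 and 5.2 and Corollary 5.3 therefore hold with $\eta(S)$ taken to be the largest footprint of $S$ in any class.

## 7. RELATED WORK

The closest work is [5], which introduced the selection problems, observed that returns need not diminish, and left open the constant-cost case with partial coverage. Rekatsinas, Dong and Srivastava [11] use submodularity in source selection for measures such as coverage, which do not involve voting among conflicting values. Zheng et al. [15] study jury selection under Bayesian voting, where every selected worker answers. They prove hardness and select juries heuristically.

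For conditionally independent observations, information gain is submodular [8]. Work on hypothesis testing obtains guarantees through submodular surrogates or weak submodularity [2, 3]. The advantage of the best binary test over guessing was recently characterized up to constant factors [1]. Theorem 3.2 concerns the exact loss and the sign of its second differences, which surrogates and constant-factor estimates do not determine. In economics, failures of concavity in the value of information go back to Radner and Stiglitz [10], and Frazier and Powell [6] show eventual concavity in ranking and selection problems.

Two of our ingredients are borrowed. The symmetrization and Fourier transform in Lemma 3.1 come from coding theory [12]. The fact that a random sign which is zero at least half of the time has a nonnegative characteristic function is a standard tool in Littlewood–Offord theory [14, Ch. 7]. We know of no earlier work that derives submodularity of the Bayes error from them, or that obtains the thresholds or the bound on local optima.

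## 8. CONCLUSIONS AND RESEARCH AGENDA

For ACCU with independent sources and uniform false values, the footprint determines exactly which sources can join any thin pool without destroying diminishing returns. This holds for expected rank on every domain, and for recall only on two-valued domains. For these measures and a linear gain, small footprints make every marginal set nearly optimal. Three questions remain open.

*Recall on larger domains:* The violations constructed in Theorem 4.2 are tiny. Does an approximate form of Theorem 5.2 hold for recall when $n\ge2$ is small?

*Other fusion models:* Theorem 5.1 depends on unequal scores. Is constant-cost selection with partial coverage also NP-hard for unweighted voting?

*Estimated accuracies:* Lemma 3.1 requires the scores to be the true log-likelihood ratios. How does the bound on marginal sets degrade when they are estimated from a gold standard?
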